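\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{goal}[theorem]{Goal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mic}{\mathrm{MIC}}
\newcommand{\micstar}{\mathrm{MIC}_*}

\title{Consistency of the Maximal Information Coefficient\\ at Every Mixing Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Maximal Information Coefficient (MIC) scores a sample of $n$ points by optimizing normalized mutual information over grids with at most $B(n)$ cells. Lazarsfeld and Johnson \cite{LJ21} proved it consistent for iid samples when $B(n)=O(n^\gamma)$ with $\gamma<1/2$. This note drops independence and determines how large $B(n)$ can be. For stationary samples with strong mixing coefficients $\alpha(m)$, the critical size is $n\exp(-\Theta(\sum_{m\le n}\alpha(m)/m))$. Under polynomial mixing, we also find the optimal error exponent for the sample characteristic matrix.
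\end{abstract}

\section{Introduction}

Reshef et al.\ \cite{R11} proposed MIC as a measure of association between two variables. It is the largest entry of a sample characteristic matrix $\widehat M$, whose $(k,\ell)$ entry is the best normalized mutual information of a $k\times\ell$ grid, subject to a budget $k\ell\le B(n)$. Its population counterpart $\micstar$ is the supremum of an analogous matrix $M$ \cite{R16}.

For iid data, \cite{R16} claimed that MIC converges to $\micstar$ for every diverging budget $B(n)=O(n^\gamma)$ with $\gamma<1$. Lazarsfeld and Johnson \cite{LJ21} found an error in the proof and repaired it for $\gamma<1/2$. Their main theorem bounds
\[
\Delta_n=\max_{k\ell\le B(n)}|M_{k,\ell}-\widehat M_{k,\ell}|
\]
by $O(n^{-u})$, for some $u>0$, with probability $1-O(n^{-1.5})$. They conjectured the same for all $\gamma<1$. Their range, which is also the one used in \cite{LJA22}, is the widest for which we know a published proof. It excludes the default budget $n^{0.6}$.

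We extend this theorem to every stationary strongly mixing sequence, however slowly it mixes and whatever its marginal law. Let $A_\alpha(n)=\sum_{m\le n}\alpha(m)/m$.
\begin{itemize}
\item A diverging budget gives consistency if $B(n)=o(ne^{-800A_\alpha(n)})$ (Theorem~\ref{thm:main}). This is sharp up to the constant $800$ (Theorem~\ref{thm:lower}). Thus the whole range $B(n)=o(n)$ is available when $\sum_m\alpha(m)/m<\infty$, and every $\gamma<1$ is available with no rate assumption.
\item If $\alpha(m)=O(m^{-b})$ and $\gamma<1$, then $\E\Delta_n\le n^{-(1-\gamma)\theta+o(1)}$ with $\theta=\min\{1/2,\,b/(1+b)\}$, and this exponent is optimal (Theorem~\ref{thm:rate} and Proposition~\ref{prop:lower}). The conjectured extension of the theorem of \cite{LJ21}, including its probability bound, holds whenever $b>3/2$.
\end{itemize}

The rounding of grids to a fine equipartition comes from \cite{R16,LJ21}. The factor $e^{O(A_\alpha(n))}$ is modelled on Ibragimov's dyadic variance recursion \cite{I75}, which requires the stronger $\rho$-mixing condition. Our main step makes such a recursion work under strong mixing, after a small fraction of the sample is set aside. It uses a Hilbert space covariance inequality of the kind proved in \cite{DP82}, and Cantor-like blocks as in \cite{MPR09}. Our counterexample is built from a Poisson system of null-recurrent chains, a known source of long memory \cite{RS96}. Its version for ergodic data parallels a result of Adams and Nobel on density estimation \cite{AN98}.

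Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lower} shows what can go wrong, and Section~\ref{sec:upper} proves the matching positive results.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for $\log_2$ and $H$ for binary entropy. Let $Z_t=(X_t,Y_t)$, $t\in\Z$, be a strictly stationary sequence in $\mathbb R^2$ with marginal law $P$. The dataset is $D_n=(Z_1,\dots,Z_n)$, and $P_n$ is its empirical law.

A $k\times\ell$ grid $G$ has $k$ rows and $\ell$ columns, given by partitions of the axes into possibly empty intervals. Let $P|_G$ be the induced law on cells, and $I(P|_G)$ the mutual information between row and column. For $k,\ell\ge2$,
\[
M_{k,\ell}=\sup_{G:\,k\times\ell}\frac{I(P|_G)}{\log\min\{k,\ell\}},
\qquad
\widehat M_{k,\ell}=\max_{G:\,k\times\ell}\frac{I(P_n|_G)}{\log\min\{k,\ell\}}.
\]
Then $\micstar=\sup_{k,\ell}M_{k,\ell}$ and $\mic(D_n)=\max_{k\ell\le B}\widehat M_{k,\ell}$, where $B=B(n)\ge4$. Consistency means that $\mic(D_n)\to\micstar$ in probability.

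The strong mixing coefficients are
\[
\alpha(m)=\sup\big\{|\Pr[E\cap F]-\Pr[E]\Pr[F]|:\ E\in\sigma(Z_t:t\le0),\ F\in\sigma(Z_t:t\ge m)\big\}.
\]
They are nonincreasing, and the sequence is \emph{strongly mixing} if $\alpha(m)\to0$. For any sequence $a$, put $A_a(n)=\sum_{m=1}^n a(m)/m$. We use three known facts.

\paragraph{Independent sequences.} If two independent stationary sequences have coefficients $\alpha$ and $\alpha'$, the sequence of pairs has coefficients at most $\alpha+\alpha'$ \cite[Section 5]{B05}.

\paragraph{Covariances.} If $U,V$ are bounded Euclidean random vectors determined by $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge m}$ respectively, then
\begin{equation}\label{eq:cov}
|\E\langle U,V\rangle-\langle\E U,\E V\rangle|\le8\alpha(m)\sup\|U\|\sup\|V\|.
\end{equation}
To check the constant, approximate $U,V$ by vectors with finitely many values $u_i,v_j$. The matrix $c_{ij}=\Pr[U=u_i,V=v_j]-\Pr[U=u_i]\Pr[V=v_j]$ satisfies $|\sum c_{ij}s_it_j|\le4\alpha(m)$ for all signs $s_i,t_j$. By Grothendieck's inequality, replacing $s_it_j$ with inner products of vectors of norm at most one costs a factor less than $2$ \cite{K79}.

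\paragraph{Continuity of mutual information.} Let $\varphi(\delta)=\delta\log(e/\delta)$ on $[0,1]$ and $\varphi(\delta)=\log e$ for $\delta\ge1$. This function is concave and nondecreasing. If laws $\Pi,\Pi'$ on a grid with $k\ge2$ rows are at total variation distance $\delta$, then
\begin{equation}\label{eq:cont}
|I(\Pi)-I(\Pi')|\le\delta\log k+2H(\delta)\le3\varphi(\delta)\log k.
\end{equation}
This is an explicit form of \cite[Proposition 40]{R16}. Indeed, the two laws are mixtures sharing a component of weight $1-\delta$. Conditioning on the mixture label changes each mutual information by at most $H(\delta)$, and the unshared components have mutual information in $[0,\log k]$.

\section{Obstructions to Consistency}\label{sec:lower}

We construct a sequence in which $X_t$ and $Y_t$ are independent, but points recur so often that a grid can give every distinct point its own column.

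\paragraph{The construction.}
Let $\tau$ be a positive integer random variable with infinite mean. Put
\[
f(j)=\Pr[\tau=j],\qquad \bar F(j)=\Pr[\tau>j],\qquad W(n)=\sum_{j=0}^{n-1}\bar F(j)=\E\min\{\tau,n\}.
\]
Let $u_j$ be the probability that a renewal sequence started at $0$, with gaps distributed as $\tau$, visits $j$.

Let $\nu$ be the stationary $\sigma$-finite renewal measure on sets $\omega\subset\Z$. For $s\ge0$ and $t\ge1$, it gives weight $f(s+t)$ to the event that $-s$ and $t$ are consecutive points of $\omega$. The set then continues in both directions with independent gaps distributed as $\tau$. The marginal weights of $s$ and $t$ are $\bar F(s)$ and $\bar F(t-1)$. The measure $\nu$ is invariant under shifts and reflections, and the sets meeting $[1,n]$ have measure $W(n)$.

Take a Poisson process of sets with intensity $\nu$. Independently, give each set a uniform \emph{mark} in $[0,1]^2$ and a uniform \emph{priority} in $[0,1]$. To define $Z_t$, find the latest time at or before $t$ that belongs to some set. Among the finitely many sets containing that time, use the mark of the one with highest priority.

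We need the Fock space formula \cite[Theorem 1.1]{LP11}. For square-integrable functions $\Phi,\Psi$ of a Poisson process,
\begin{equation}\label{eq:fock}
\operatorname{Cov}(\Phi,\Psi)=\sum_{k\ge1}\frac{\langle\Phi_k,\Psi_k\rangle}{k!}.
\end{equation}
Here $\Phi_k(x_1,\dots,x_k)$ is the expected $k$th order difference of $\Phi$ when the atoms $x_1,\dots,x_k$ are added. The inner product is in $L^2$ of the $k$th power of the intensity.

\begin{lemma}\label{lem:repeat}
The sequence $(Z_t)$ is stationary and ergodic, and $P$ is uniform on $[0,1]^2$, so $\micstar=0$. Along any sequence of sample sizes with $B(n)\ge3W(n)$, we have $\mic(D_n)\to1$ in probability.
\end{lemma}

\begin{proof}
Stationarity is inherited from $\nu$. The selected set does not depend on the marks, so $Z_t$ is uniform.

Bounded functions supported on an event $\{\omega\text{ meets }[-r,r]\}$ are dense in $L^2$ of the intensity. Moreover $\nu\{\omega\ni0,j\}=u_j\to0$ by the renewal theorem. Hence the powers of the shift tend weakly to zero on this space and on its tensor powers. By \eqref{eq:fock} and dominated convergence, the covariance of $\Phi$ with shifts of $\Psi$ tends to zero. This gives ergodicity.

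The number of distinct points in $D_n$ is at most one plus the number of sets meeting $[1,n]$, which is Poisson with mean $W(n)\to\infty$. With probability tending to one there are at most $3W(n)/2$ distinct points, and their first coordinates differ. Give each its own column and split the rows at $1/2$. This grid is within budget. Its mutual information is $H(P_n\{y>1/2\})$, which tends to $1$ by the ergodic theorem.
\end{proof}

In particular, \emph{no diverging budget is consistent for all stationary ergodic sequences}. Take $n_1=1$, and for $i\ge2$ choose $n_i\ge2n_{i-1}$ so that $B(n)\ge3(i+2)$ for all $n\ge n_i$. Let $f$ be supported on these integers, with $f(n_i)$ proportional to $1/n_i$. Then $\E\tau=\infty$, and $W(n)\le|\{i:n_i\le n\}|+2\le B(n)/3$ for $n\ge n_2$.

\paragraph{Failure at a prescribed mixing rate.}
A different choice of $\tau$ makes the sequence strongly mixing.

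\begin{theorem}\label{thm:lower}
Let $a(m)\in[0,1]$ be nonincreasing, with $a(m)\to0$ and $\sum_m a(m)/m=\infty$. There is a stationary sequence with $\micstar=0$ and
\[
\alpha(m)\le\max\{a(m),m^{-1/4}\}\quad\text{for all large }m,
\]
such that $\mic(D_n)\to1$ in probability along any sequence of sample sizes with
\[
B(n)\ge9n\,e^{-A_a(n)/48}.
\]
\end{theorem}

When the series converges, the corresponding obstruction is simpler: iid uniform data already have $\mic(D_n)\to1$ if $B(n)\ge2n$.

\begin{proof}
Set $\lambda_j=a(3j^2)/(16j)$ and $\bar F(j)=\prod_{i=1}^j(1-\lambda_i)$, so that $f(j)=\lambda_j\bar F(j-1)$. The sum of $a(m)/m$ over $3j^2\le m<3(j+1)^2$ is at most $48\lambda_j$. Also $\lambda_j\le1/(16j)$. Therefore
\[
\bar F(j)\le2e^{-A_a(j^2)/48}\qquad\text{and}\qquad\bar F(j)=\Omega(j^{-1/16}).
\]
So $\tau$ is finite and has infinite mean. For large $n$,
\[
W(n)\le\lceil\sqrt n\rceil+2ne^{-A_a(n)/48}\le3ne^{-A_a(n)/48}.
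\]
By Lemma~\ref{lem:repeat}, only the mixing bound remains.

\textbf{Bound on $u_j$.} If $k$ gaps sum to $j$, then one is at least $j/k$ and the others are at most $j$. Since $f(i)\le1/i$, conditioning on the others gives
\[
u_j\le\sum_{k\ge1}\frac{k^2}{j}(1-\bar F(j))^{k-1}\le\frac{2}{j\bar F(j)^3}=O(j^{-13/16}).
\]

\textbf{Bound for one set.} Let $\phi,\psi\in L^2(\nu)$ be nonnegative functions of $\omega\cap(-\infty,0]$ and $\omega\cap[m,\infty)$, respectively. Let $m$ be large and put $w=\lfloor\sqrt m\rfloor$.

Given the consecutive points $-s\le0<t$, the two functions are independent, with conditional means $\phi_s$ and $\psi_t$. By Jensen's inequality, $\sum_s\bar F(s)\phi_s^2\le\|\phi\|^2$ and $\sum_t\bar F(t-1)\psi_t^2\le\|\psi\|^2$. For $t>w$ we have
\[
f(s+t)\le\frac{a(3m)}{16}\cdot\frac{\sqrt{\bar F(s)\bar F(t-1)}}{s+t}.
\]
Hilbert's inequality says that the matrix $(1/(s+t))_{s\ge0,t\ge1}$ has operator norm $\pi$. So the sets missing $[1,w]$ contribute at most $(\pi/16)a(3m)\|\phi\|\|\psi\|$ to $\int\phi\psi\,d\nu$. By reflection, the same holds for the sets missing $[m-w,m-1]$.

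The remaining sets meet both windows. Given $\omega\cap(-\infty,0]$, this event has conditional probability at most $w\sup_{j\ge m-2w}u_j=O(m^{-5/16})$. The same is true given $\omega\cap[m,\infty)$. Applying Cauchy--Schwarz on this event, we obtain
\begin{equation}\label{eq:one}
\int\phi\psi\,d\nu\le\rho_m\|\phi\|\|\psi\|,\qquad\rho_m=\frac\pi8a(3m)+O(m^{-5/16}).
\end{equation}
The bound extends to signed functions. By Cauchy--Schwarz, it also extends to functions that depend on the mark and priority.

\textbf{Bound for the whole system.} Let $\Phi$ and $\Psi$ be determined by the restrictions of all sets to $(-\infty,0]$ and to $[m,\infty)$, respectively, together with their marks and priorities. Then $\Phi_k$ and $\Psi_k$ lie in the $k$th tensor powers of the two subspaces in \eqref{eq:one}. Operator norms multiply under tensor products, so $|\langle\Phi_k,\Psi_k\rangle|\le\rho_m^k\|\Phi_k\|\|\Psi_k\|$. As $\rho_m\le1$, formula \eqref{eq:fock} bounds the correlation of $\Phi$ and $\Psi$ by $\rho_m$ in absolute value.

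Provided some set meets $[m,2m]$, the points $(Z_t)_{t\ge2m}$ are determined by the restrictions to $[m,\infty)$. Since $W(m)=\Omega(m^{15/16})$,
\[
\alpha(2m+1)\le\alpha(2m)\le\rho_m/4+e^{-W(m)}\le a(3m)/2+o(m^{-1/4}).
\]
This proves the mixing bound.
\end{proof}

\paragraph{Lower bounds on the error.}
Two simpler examples limit the speed of convergence.

\begin{proposition}\label{prop:lower}
Fix $b>0$ and $0<\gamma<1$. Let $B=\lfloor n^\gamma\rfloor$ and $\theta=\min\{1/2,\,b/(1+b)\}$. The supremum of $\E\Delta_n$ over stationary sequences with $\alpha(m)\le m^{-b}$ for all $m$ is $\Omega(n^{-(1-\gamma)\theta})$.
\end{proposition}

\begin{proof}
In both examples the two rows have probability $1/2$. We use $H(p)\ge1-4(p-1/2)^2$ to bound their empirical entropy.

\textbf{The exponent $1/2$.} Let $K$ be the largest even integer with $7K\le B$, and let $\ell=7K/2$. Take iid data in which $X\in\{1,\dots,4K\}$ and $Y$ is the parity of $X$. In units of $1/(30K)$, the masses of $X$ repeat the pattern $14,1,1,14$.

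A column with masses $p_0,p_1$ at the two values of $Y$ contributes $(p_0+p_1)H(p_0/(p_0+p_1))$ units to the conditional entropy of $Y$. If it has $j$ atoms, this is at least $2(j-1)$. For $j\ne3$, use the lower bound $2\min\{p_0,p_1\}$, noting that any four consecutive atoms have mass $15$ at each parity. For $j=3$, the contribution is at least $16H(1/16)\ge4$. Thus $\ell$ columns contribute at least $2(4K-\ell)=K$ units, and $M_{2,\ell}\le29/30$.

Now group the $K$ periods into pairs. In each pair, select the period whose two light atoms received fewer sample points, and put these two atoms in one column. Give every other atom its own column, for a total of $\ell$. The two counts being compared have mean $n/(15K)$ and, by the central limit theorem, expected absolute difference $\Omega(\sqrt{n/K})$. So the merged columns have expected empirical mass at most $1/30-\Omega(\sqrt{K/n})$. All other columns determine $Y$. Hence
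\[
\E\widehat M_{2,\ell}\ge29/30-1/n+\Omega(\sqrt{B/n}).
\]

\textbf{The exponent $b/(1+b)$.} Let $r=\lceil(n/B)^{1/(1+b)}\rceil$. Take iid uniform points $\xi_t\in[0,1]^2$, and independently declare each time a trigger with probability $r^{-1-b}$. Set $Z_t=\xi_s$ for the latest trigger $s\in(t-r,t]$, or $Z_t=\xi_t$ if there is none. Then $M=0$, and $\alpha(m)=0$ for $m\ge r$. For $m<r$, ignoring triggers at times $s\le0$ changes the future with probability at most $r^{-b}$, so $\alpha(m)\le m^{-b}$.

A trigger followed by $r-1$ non-triggers produces $r$ equal points. The number of these runs inside $[1,n]$ has mean $(1+o(1))B$. Its variance is at most its mean, since any two runs are independent or mutually exclusive. So with probability $1-o(1)$, we can isolate $\lfloor B/5\rfloor$ such points in their own columns. Splitting the rows at $1/2$ gives
\[
\E\widehat M_{2,\lfloor B/2\rfloor}\ge(1-o(1))\frac{rB}{5n}-\frac{2r}{n}=\Omega\big((B/n)^{b/(1+b)}\big).\qedhere
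\]
\end{proof}

\section{Consistency Proof under Mixing}\label{sec:upper}

\subsection{Overview of Argument}

Theorem~\ref{thm:lower} indicates what to aim for.

\begin{goal}\label{goal}
Find an absolute constant $C$ such that $\E\Delta_n\to0$ for every stationary strongly mixing sequence and every budget $B(n)=o(ne^{-CA_\alpha(n)})$.
\end{goal}

\subsubsection{Proof Sketch of Goal~\ref{goal}}

As in \cite{LJ21}, it suffices to control all grids at once, because
\begin{equation}\label{eq:sup}
\Delta_n\le\Delta_n':=\max_{k\ell\le B}\ \sup_{G:\,k\times\ell}\frac{|I(P_n|_G)-I(P|_G)|}{\log\min\{k,\ell\}}.
\end{equation}
In bounding $\Delta_n'$, we may assume that both marginals of $P$ are uniform on $[0,1)$. To see this, let $F$ be the distribution function of $X_t$, and replace $X_t$ with $F(X_t-)+\xi_t(F(X_t)-F(X_t-))$, where the $\xi_t$ are iid uniform and independent of the data. Treat $Y_t$ likewise. The new coordinates are uniform, and the mixing coefficients are unchanged. The old coordinates are nondecreasing functions of the new ones, so each old grid pulls back to a grid of the same size.

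Under slow mixing, failure probabilities decay too slowly for a union bound, even over the shapes $(k,\ell)$. We instead encode all grids in a single vector average.

\begin{lemma}\label{lem:grid}
Let $P$ have uniform marginals, and let $h\ge1$ be an integer. There are a Euclidean space with a seminorm $|\cdot|_*\le\|\cdot\|$, and a measurable map $g$ from $[0,1)^2$ into it, such that $|g(z)|_*\le1$ and $\|g(z)\|^2\le2304Bh^5$ for all $z$, and almost surely
\[
\Delta_n'\le\frac1h+3\varphi(2\epsilon_n+2^{2-h}),\qquad\text{where}\quad
\epsilon_n=\Big|\frac1n\sum_{t=1}^ng(Z_t)-\E g(Z_1)\Big|_*.
\]
The term $1/h$ can be omitted if $h\ge\log B$.
\end{lemma}

The main step is a law of large numbers for such averages. Put $m_j=\lceil2^j/(j+1)^2\rceil$.

\begin{lemma}\label{lem:mean}
Let $g$ be any measurable map into a Euclidean space with a seminorm $|\cdot|_*\le\|\cdot\|$. Suppose that $|g|_*\le1$ and $\|g\|^2\le d$, and define $\epsilon_n$ as above. For an integer $q\ge0$, set
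\[
\mu=2^{1-q}+32\sum_{0\le j\le\log n}\alpha(m_j)\min\{1,2^{j-q}\}.
\]
Then:
\begin{enumerate}
\item $\E\epsilon_n\le4\mu+60\sqrt{2^q\mu d/n}$.
\item For every $x\ge8\mu$, \ $\E\epsilon_n\le16\alpha(2^q)+10^4\mu/x^2+60\sqrt{2^{q+x}\mu d/n}$.
\end{enumerate}
\end{lemma}

Part 2 remains useful when $\mu\to\infty$, which happens whenever $\sum_m\alpha(m)/m$ diverges. We first deduce our results from the two lemmas.

\begin{theorem}\label{thm:main}
Let $(Z_t)$ be stationary and strongly mixing. If
\[
B(n)=o\Big(n\exp\Big(-800\sum_{m\le n}\frac{\alpha(m)}m\Big)\Big),
\]
then $\E\Delta_n\to0$. If also $B(n)\to\infty$, then $\mic(D_n)\to\micstar$ in probability.
\end{theorem}

\begin{proof}
We have $m_j\ge2^{\lfloor j/2\rfloor}$ for large $j$, and $\alpha(2^i)\le2\sum_{2^{i-1}<m\le2^i}\alpha(m)/m$. Therefore $\mu\le O(1)+128A_\alpha(n)$, and $2^{9\mu}=O(e^{800A_\alpha(n)})$.

Fix $h,q\ge1$. Apply Part 2 of Lemma~\ref{lem:mean} to the map of Lemma~\ref{lem:grid}, with $x=8\mu+q$. Since $x^2\ge32\mu q$ and $\mu\le2^\mu$,
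\[
\E\epsilon_n=O\Big(\alpha(2^q)+\frac1q+2^q\sqrt{h^5B\,e^{800A_\alpha(n)}/n}\Big)
\]
with an absolute implied constant. Letting $n\to\infty$ and then $q\to\infty$ shows that $\E\epsilon_n\to0$. By concavity of $\varphi$, we get $\limsup_n\E\Delta_n\le1/h+3\varphi(2^{2-h})$. Now let $h\to\infty$.

Finally, $\mic(D_n)$ is within $\Delta_n$ of $\max_{k\ell\le B(n)}M_{k,\ell}$, which tends to $\micstar$ when $B(n)\to\infty$.
\end{proof}

\begin{corollary}\label{cor:iff}
Consider budgets with $B(n)\to\infty$.
\begin{enumerate}
\item Let $a$ be nonincreasing, with $a(m)\to0$ and $m^{-1/4}\le a(m)\le1$. Every budget $B(n)=o(n)$ is consistent on every stationary sequence with $\alpha(m)\le a(m)$ for large $m$ if and only if $\sum_ma(m)/m<\infty$.
\item A budget is consistent on every stationary strongly mixing sequence if and only if $B(n)=O(n^\gamma)$ for some $\gamma<1$.
\end{enumerate}
\end{corollary}

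\begin{proof}
Both ``if'' statements follow from Theorem~\ref{thm:main}, as $A_\alpha(n)$ is $O(1)$ in the first case and $o(\log n)$ in the second. For the first converse, apply Theorem~\ref{thm:lower} to the diverging budget $9ne^{-A_a(n)/48}=o(n)$.

For the second converse, choose increasing $n_i\ge e^{i^2}$ with $B(n_i)\ge n_i^{1-1/i}$. Let $n_0=0$ and put $a(m)=\min\{1,96/i\}$ for $n_{i-1}<m\le n_i$. For large $i$ we have $A_a(n_i)\ge(96/i)\ln n_i$. Thus $A_a$ diverges and $9n_ie^{-A_a(n_i)/48}\le9n_i^{1-2/i}\le B(n_i)$. Theorem~\ref{thm:lower} applies again.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $(Z_t)$ be stationary with $\alpha(m)=O(m^{-b})$ for some $b>0$. Let $B(n)=O(n^\gamma)$ with $0<\gamma<1$, and put $\theta=\min\{1/2,\,b/(1+b)\}$. The following bounds are uniform over sequences with a given bound on $\sup_m m^b\alpha(m)$.
\begin{enumerate}
\item $\E\Delta_n\le n^{-(1-\gamma)\theta}(\log n)^{O(1)}$.
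\item For every $0<b'<b$ there is $u>0$ such that $\Delta_n=O(n^{-u})$ with probability $1-O(n^{-b'})$.
\item For iid data and every $u<(1-\gamma)/2$, we have $\Delta_n=O(n^{-u})$ with probability at least $1-e^{-n^\gamma/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $n$ large and $h=\lceil\log n\rceil$. Lemma~\ref{lem:grid} gives $d=O(B\log^5n)$ and $\Delta_n\le3\varphi(2\epsilon_n+4/n)$.

For Part 1, let $\bar b=\min\{b,1\}$. Since $\min\{1,2^{j-q}\}\le2^{(j-q)\bar b}$, we have $\mu\le2^{-q\bar b}(\log n)^{O(1)}$. For $B\le r\le n$, apply Part 1 of Lemma~\ref{lem:mean} to $r$ observations, with $2^q$ within a factor two of $(r/B)^{1/(1+\bar b)}$. This gives
\begin{equation}\label{eq:seg}
\E\epsilon_r\le(B/r)^\theta(\log n)^{O(1)}.
\end{equation}
Take $r=n$ and use the concavity of $\varphi$.

For Part 2, choose $\rho\in(\gamma,1)$ with $\rho(1+b)-1\ge b'$, and then choose $0<4u<\min\{(\rho-\gamma)\theta,1-\rho\}$. Put $r=\lfloor n^\rho\rfloor$ and $\delta=n^{-2u}$. Cut the sample into $L=\lfloor n/r\rfloor$ segments of length $r$ and a remainder. Call a segment bad if its own value of $\epsilon_r$ exceeds $\delta$. By \eqref{eq:seg} and Markov's inequality, this has probability at most $\delta$.

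Consider the indicators of badness for the odd-numbered segments. Each is binary, so making it independent of its predecessors changes their joint law by at most $2\alpha(r)$ in total variation. By induction, they are within $2L\alpha(r)=O(n^{-b'})$ of being independent. The same holds for the even-numbered segments. By Hoeffding's inequality, at most a $2\delta$ fraction of the segments are bad, except with probability $O(n^{-b'})+2e^{-\Omega(L\delta^2)}=O(n^{-b'})$. The error of any segment is at most $2$, so on this event $\epsilon_n\le5\delta+2r/n=O(n^{-2u})$. Part 2 follows.

For Part 3, changing one observation changes $\epsilon_n$ by at most $2/n$. McDiarmid's inequality gives $\Pr[\epsilon_n>\E\epsilon_n+s]\le e^{-ns^2/2}$. Take $s=n^{-(1-\gamma)/2}$ and use \eqref{eq:seg} with $b=1$.
\end{proof}

\subsection{Lemma~\ref{lem:grid} Proof}

There are about $\log B$ dyadic grid shapes. To avoid paying this factor, we first coarsen the more nearly square grids, whose larger normalization in \eqref{eq:sup} absorbs the loss.

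Let $\beta=\lceil\log B\rceil$. For integers $1\le i\le\frac12\log B$, define the positive integers
\[
K_i=2^{i+1},\qquad L_i=2^{\beta-i-\lfloor i/h\rfloor}.
\]
They satisfy
\begin{equation}\label{eq:cells}
\sum_iK_iL_i\le4B\sum_{i\ge0}2^{-\lfloor i/h\rfloor}=8Bh.
\end{equation}
Let $\mathcal G_i$ consist of the grids with at most $2K_i$ rows and $2L_i$ columns whose horizontal lines lie at multiples of $2^{-h}/K_i$ and whose vertical lines lie at multiples of $2^{-h}/L_i$. Their intervals are closed on the left and open on the right. Let $\mathcal G$ contain all these grids and their transposes.

\subsubsection*{Construction of $g$}

Let $\mathcal R_i$ be the set of dyadic rectangles of height $2^{-s}/K_i$ and width $2^{-t}/L_i$, for $0\le s,t\le h$. Every point lies in $(h+1)^2$ of them.

Given $G\in\mathcal G_i$, add horizontal lines at the multiples of $1/K_i$ and vertical lines at the multiples of $1/L_i$. The result has at most $3K_i$ rows and $3L_i$ columns. Each splits into at most $2h$ dyadic intervals of the permitted lengths. So $G$ is refined by a partition into at most $36h^2K_iL_i$ members of $\mathcal R_i$. For any finite signed measure $\sigma$, Cauchy--Schwarz gives
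\begin{equation}\label{eq:cs}
\sum_{C\text{ cell of }G}|\sigma(C)|\le\Big(36h^2K_iL_i\sum_{R\in\mathcal R_i}\sigma(R)^2\Big)^{1/2}.
\end{equation}

Give $g(z)$ a coordinate $6h\sqrt{K_iL_i}\,\mathbf 1_R(z)$ for each $i$ and each $R\in\mathcal R_i$, and a second such coordinate for the transpose of $R$. By \eqref{eq:cells},
\[
\|g(z)\|^2\le72h^2(h+1)^2\cdot8Bh\le2304Bh^5.
\]
On the span of the values of $g$, define
\[
\Big|\int g\,d\sigma\Big|_*=\max_{G\in\mathcal G}\sum_{C\text{ cell of }G}|\sigma(C)|.
\]
By \eqref{eq:cs}, this is a well-defined seminorm bounded by the Euclidean norm. Also $|g(z)|_*=1$, and $\epsilon_n=\max_{G\in\mathcal G}\|P_n|_G-P|_G\|_1$.

\subsubsection*{Bound on $\Delta_n'$}

Take a $k\times\ell$ grid with $k\ell\le B$. By symmetry assume $k\le\ell$, and let $i=\lfloor\log k\rfloor$. Merge consecutive columns in groups of $2^{\lfloor i/h\rfloor}$, with a possibly smaller last group. The resulting grid $G$ has $k\le K_i$ rows and at most $L_i$ columns. By the chain rule, under any law the mutual information falls by an amount between $0$ and $\lfloor i/h\rfloor\le(\log k)/h$. No merging occurs if $h\ge\log B$.

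Move each line of $G$ down or left to the nearest position permitted in $\mathcal G_i$, obtaining $G'$. Almost surely no sample point has a dyadic coordinate. Any such non-dyadic point that changes cell lies in the union $E$ of the strips, between consecutive permitted positions, that contain the moved lines. The marginals are uniform, so $P(E)\le2^{1-h}$. The edges of these strips form a grid in $\mathcal G_i$, so $P_n(E)\le2^{1-h}+\epsilon_n$. Comparing through $G'$, the total variation distance between $P_n|_G$ and $P|_G$ is at most
\[
P_n(E)+\epsilon_n/2+P(E)\le2\epsilon_n+2^{2-h}.
\]
Apply \eqref{eq:cont}, add the loss from merging, and divide by $\log k$. \qed

\subsection{Lemma~\ref{lem:mean} Proof}

We add observations along a binary tree and shrink a partial sum whenever it becomes too large. We then show that most observations are shrunk only a few times, and undo the shrinking for those observations.

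\subsubsection*{Symmetrization and blocks}

Let $(Z_t')$ be an independent copy of the whole sequence, and put $\zeta_t=(g(Z_t)-g(Z_t'))/2$. Then $|\zeta_t|_*\le1$ and $\|\zeta_t\|^2\le d$. The sequence of pairs has mixing coefficients at most $2\alpha$. By Jensen's inequality,
\begin{equation}\label{eq:sym}
\E\epsilon_n\le2F(n)/n,\qquad\text{where}\quad F(r)=\E\Big|\sum_{t=1}^r\zeta_t\Big|_*.
\end{equation}

Define sets of times by $T_0=\{0\}$ and $T_{j+1}=T_j\cup(T_j+\max T_j+m_j)$. Then $|T_j|=2^j$ and
\[
\max T_j=2^j\sum_{i<j}m_i2^{-i-1}\le2^j(\pi^2/12+1)\le2^{j+1}.
\]
Fix $0\le J\le\log n$, let $N=2^J$, and list $T_J$ as $t_0<\dots<t_{N-1}$. A \emph{level-$j$ block} is a set of indices $\{s2^j,\dots,(s+1)2^j-1\}$ inside $[0,N)$. Its times form a translate of $T_j$. The two halves of a level-$(j+1)$ block are $m_j$ apart in time.

\subsubsection*{The shrinking recursion}

We work with finite sequences of vectors, under the $\ell^2$ norm. Define
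\[
Q(v_0,v_1,\dots)=2^{-1/2}(0,v_0,v_1,\dots).
\]
This map halves the squared norm, and the shift records that it has been applied. At level $0$, set $V_{\{i\}}=(\zeta_{t_i},0,\dots)$. For a block $\Lambda$ of level $j\ge1$ with halves $\Lambda',\Lambda''$, set
\[
U_\Lambda=V_{\Lambda'}+V_{\Lambda''},\qquad
\kappa_\Lambda=\mathbf 1\{\|U_\Lambda\|^2>d2^{q+j}\},\qquad
V_\Lambda=Q^{\kappa_\Lambda}U_\Lambda.
\]
By induction and the triangle inequality, $\kappa_\Lambda=0$ when $j\le q$, and at every level
\begin{equation}\label{eq:bounded}
\|V_\Lambda\|^2\le d\,2^{j+\min\{j,q\}}.
\end{equation}
Exchanging $Z$ and $Z'$ preserves every $\kappa_\Lambda$ and negates every $V_\Lambda$. Hence $\E V_\Lambda=0$.

By stationarity, $p_j=\E\kappa_\Lambda$ and $e_j=\E\|V_\Lambda\|^2/(d2^{q+j})$ depend only on the level $j$. By \eqref{eq:cov} and \eqref{eq:bounded}, a level-$(j+1)$ block satisfies
\[
\frac{\E\|U_\Lambda\|^2}{d2^{q+j+1}}\le e_j+16\alpha(m_j)\min\{1,2^{j-q}\}.
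\]
When $\kappa_\Lambda=1$, shrinking lowers $\|U_\Lambda\|^2/(d2^{q+j+1})$ by more than $1/2$. So the left side is at least $e_{j+1}+p_{j+1}/2$. Summing over $j$ and using $e_0\le2^{-q}$, we find
\begin{equation}\label{eq:energy}
e_J\le\mu,\qquad\sum_{j=1}^Jp_j\le\mu.
\end{equation}

Write $\kappa_j(i)=\kappa_\Lambda$ for the level-$j$ block containing $i$. Then $S(i)=\sum_j\kappa_j(i)$ counts how often index $i$ is shrunk. Let $V$ be the vector at level $J$. Its coordinate number $s$ equals $2^{-s/2}\sum_{i:S(i)=s}\zeta_{t_i}$. For $x\ge0$, Cauchy--Schwarz therefore gives
\[
\Big\|\sum_{i:S(i)\le x}\zeta_{t_i}\Big\|\le2^{(x+1)/2}\|V\|.
\]
Each remaining term has seminorm at most one. With $c=2^{q+x}\mu d$, we conclude from \eqref{eq:energy} that
\begin{equation}\label{eq:pattern}
\frac1N\E\Big|\sum_{t\in T_J}\zeta_t\Big|_*\le\frac1N\sum_{i=0}^{N-1}\Pr[S(i)>x]+\sqrt{2c/N}.
\end{equation}

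\subsubsection*{Bound on the number of shrinkings}

We claim that the first term on the right of \eqref{eq:pattern} is at most
\begin{equation}\label{eq:eta}
\eta=\begin{cases}\mu&\text{if }x=0,\\ 4\alpha(2^q)+2304\mu/x^2&\text{if }x\ge8\mu.\end{cases}
\end{equation}
The first case follows from \eqref{eq:energy} by a union bound. For the second, we may assume $J>q$, since otherwise $S=0$. We show that $S(i)$ is usually close both to a function of the past and to a function of the future. Mixing then prevents it from being large.

Extend each $\kappa_j$ by zero to $\Z$, and put
\[
S^\pm(i)=\sum_{j>q}\kappa_j(i\pm2^j).
\]
In the next calculation, norms and inner products are in $\ell^2(\Z)$. The function $f_j=\kappa_j(\cdot+2^j)-\kappa_j$ has norm at most $2\|\kappa_j\|$, and is constant on the aligned intervals of length $2^j$. Thus for $j'\le j$,
\[
\|f_j(\cdot-2^{j'})-f_j\|^2=2^{j'-j}\|f_j(\cdot-2^j)-f_j\|^2\le16\cdot2^{j'-j}\|\kappa_j\|^2.
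\]
It follows that
\[
|\langle f_{j'},f_j\rangle|=|\langle\kappa_{j'},f_j(\cdot-2^{j'})-f_j\rangle|\le4\cdot2^{-(j-j')/2}\|\kappa_{j'}\|\|\kappa_j\|.
\]
Since $\sum_{s\in\Z}2^{-|s|/2}<6$, we obtain $\|S^+-S\|^2\le24\sum_j\|\kappa_j\|^2$. The mirrored calculation gives the same bound for $S^-$. Now $\E\|\kappa_j\|^2=Np_j$, so $\E\|S^\pm-S\|^2\le24N\mu$. Let $E_i$ be the event that $S^+(i)$ or $S^-(i)$ differs from $S(i)$ by more than $x/4$. Markov's inequality gives
\begin{equation}\label{eq:bad}
\frac1N\sum_{i=0}^{N-1}\Pr[E_i]\le768\mu/x^2.
\end{equation}

The variable $S^-(i)$ depends only on indices before the level-$q$ block containing $i$, and $S^+(i)$ depends only on indices after it. These two sets of indices are at least $2^q$ apart in time. Moreover $\E S^+(i)\le\mu$, so $\Pr[S^+(i)\le x/4]\ge1/2$. By mixing,
\[
\tfrac12\Pr[S^-(i)>3x/4]\le\Pr[S^-(i)>3x/4,\ S^+(i)\le x/4]+2\alpha(2^q)\le\Pr[E_i]+2\alpha(2^q).
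\]
If $S(i)>x$, then either $E_i$ occurs or $S^-(i)>3x/4$. Hence $\Pr[S(i)>x]\le3\Pr[E_i]+4\alpha(2^q)$. Averaging over $i$ and using \eqref{eq:bad} proves the claim.

\subsubsection*{Final bound on $\E\epsilon_n$}

It remains to pass from $T_J$ to an interval. Neither $\eta$ nor $c$ depends on $J$. We show by induction that
\begin{equation}\label{eq:induct}
F(r)\le2\eta r+30\sqrt{cr}\qquad(0\le r\le n).
\end{equation}
For $r<16$, we have $F(r)\le r\sqrt d\le4\sqrt{cr}$, because $c\ge d$. For $r\ge16$, choose $J$ with $r/32<N\le r/16$, so that $\max T_J\le r/8$. For each $s\in T_J$,
\[
\sum_{t=1}^r\zeta_t=\sum_{t=1}^r\zeta_{t+s}+\sum_{t=1}^s\zeta_t-\sum_{t=r+1}^{r+s}\zeta_t.
\]
Average this identity over $s\in T_J$. Stationarity, \eqref{eq:pattern} and the induction hypothesis give
\[
F(r)\le\eta r+8\sqrt{cr}+2\max_{s\le r/8}F(s)\le\tfrac32\eta r+\Big(8+\frac{60}{\sqrt8}\Big)\sqrt{cr},
\]
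which proves \eqref{eq:induct}. By \eqref{eq:sym}, $\E\epsilon_n\le4\eta+60\sqrt{c/n}$. The two cases of \eqref{eq:eta} yield the two parts of the lemma. \qed

\section{Conclusion}

Theorems~\ref{thm:lower} and~\ref{thm:main} locate the critical budget for MIC at $n\exp(-\Theta(A_\alpha(n)))$, in the worst case over sequences with a given mixing rate. For rates of order $(\log m)^{-s}$, the critical budget has order $n$ when $s>1$. It is $n/(\log n)^{\Theta(1)}$ when $s=1$, and $n\exp(-\Theta((\log n)^{1-s}))$ when $0<s<1$. The default choice $n^{0.6}$ is consistent for every stationary strongly mixing sequence. Theorem~\ref{thm:rate} contains the statement conjectured in \cite{LJ21} as a special case.

The constants $1/48$ and $800$ have not been optimized, and we do not know the best constant in the exponent. We have also not addressed almost sure convergence near the critical budget.

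\end{document}
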